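# Verification of Scale-Free Synchronization Protocols under Unknown Non-Uniform Input Delays: An Exact Criterion, and Undecidability with Two Scalars per Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how to tell whether a given linear time-invariant protocol synchronizes every network of identical discrete-time agents with unknown, bounded, non-uniform constant input delays. The protocol may read its own delayed input and exchange additional variables. We show that stability on all networks is equivalent to stability on directed rings, and to stability of a single agent together with a joint spectral radius bound at each frequency. For rational data, this criterion is decidable if the delays are uniform or if a link carries one scalar. With two scalars per link it is undecidable. This holds already for a scalar integrator with sufficiently many redundant inputs, a fixed sufficiently large delay bound, and protocols of a fixed order. The proof encodes Hilbert's tenth problem in the frequency dependence of $2\times2$ matrices.

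## 1 Introduction

Synchronization protocols for multi-agent systems (MAS) are usually analyzed through the spectrum of the communication graph; see the survey [2]. A scale-free protocol has to work without this information, for every graph and any number of agents.

Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel [1] designed such protocols for discrete-time agents with unknown non-uniform input delays. In their architecture each protocol reads the delayed input of its own agent and exchanges an additional variable with its neighbors. Their proof uses a cascade structure specific to their design. Suppose that the protocol is modified, for instance to speed up convergence, and this structure is lost. Can one still check that it is scale-free? The question involves all graphs and all placements of the delays, and unequal delays prevent the usual modal decomposition.

For heterogeneous networks with scalar links there are scalable tests of Nyquist type [3, 4, 5]. For multivariable links, the closest work is by Rödönyi [6], who characterized string stability of heterogeneous unidirectional chains by the joint spectral radius of the frequency responses. Our criterion carries that idea over to stability on arbitrary graphs.

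Whether a joint spectral radius is at most one is undecidable [7]. Boundedness of products is undecidable for two matrices of size $47$ [8], and related results have recently been obtained in continuous time [9]. Verification for all network sizes is also undecidable for finite-state processes [11]. The matrices in these reductions are large, so they say nothing about narrow links. In dimension two, Kozyakin [10] proved that no semialgebraic stability criterion exists, which does not exclude an algorithm.

We determine the number of scalars per link at which verification becomes impossible.

- A protocol is scale-free if and only if it works on directed rings, and we give an exact frequency-domain criterion (Theorem 1).
- With one scalar per link, mixed delays are no worse than uniform delays and verification is decidable. The same holds for protocols that use neither the delayed input nor additional exchange (Corollary 1).
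- With two scalars per link, verification is undecidable (Theorem 2). The agent is a scalar integrator with redundant inputs, and the delay bound is large but fixed. The smallest network on which a protocol fails has no computable size bound.

The main step is a $2\times 2$ matrix family whose growth detects a common root of two integer polynomials. Its damped rotations are modeled on Kozyakin's example. Storing Diophantine unknowns in one real variable goes back to Richardson [12], whose encoding uses the sine function; ours is algebraic.

### Notations and definitions

We write $\mathbb N=\{0,1,\dots\}$, and $|\nu|$ for the sum of the entries of $\nu\in\mathbb N^s$. Norms are Euclidean, and $\rho(M)$ is the spectral radius. A matrix is *Schur* if $\rho(M)<1$. The *joint spectral radius* of a finite family is

$$\hat\rho\{M_j\}=\lim_{l\to\infty}\ \max_{j_1,\dots,j_l}\|M_{j_l}\cdots M_{j_1}\|^{1/l}.$$

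Applied to a signal, $z^{-1}$ is the unit delay.

A graph on $N$ nodes has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means an edge from $j$ to $i$. Its in-degree matrix is $D_{\rm in}=\operatorname{diag}\{\sum_ja_{ij}\}$, and its Laplacian is $L=D_{\rm in}-[a_{ij}]$.

## 2 Problem Formulation

We use the setting of [1]. The agents and the exosystem are

$$
\begin{aligned}
x_i(k+1)&=Ax_i(k)+Bv_i(k), & v_i(k)&=u_i(k-\kappa_i), & y_i&=Cx_i,\\
x_r(k+1)&=Ax_r(k), & y_r&=Cx_r,
\end{aligned}\tag{1}
$$

with $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^q$. The delays $\kappa_i$ are constant and lie in a nonempty set $\mathcal K\subseteq\{0,\dots,\bar\kappa\}$. Put $\tilde x_i=x_i-x_r$.

**Definition 1.** A *network* is a graph with a root set $\mathscr C$ from which every node can be reached. A *ring* is a network with $N\ge2$ and $\mathscr C=\{1\}$ whose only edges are $1\to2\to\dots\to N\to1$, all of the same weight $a>0$.

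Let $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise, and set

$$\bar D=[\bar d_{ij}]=I-(2I+D_{\rm in})^{-1}\big(L+\operatorname{diag}\{\iota_i\}\big).$$

For every network, $\bar D$ is nonnegative and $\rho(\bar D)<1$ [1].

Each protocol produces a variable $\xi_i\in\mathbb R^p$, where $p=0$ is allowed. The normalized information received by agent $i$ is

$$
\begin{pmatrix}\bar\zeta_i\\ \hat\zeta_i\end{pmatrix}=w_i-\eta_i,\qquad
w_i=\begin{pmatrix}y_i-y_r\\ \xi_i\end{pmatrix},\qquad
\eta_i=\sum_j\bar d_{ij}w_j. \tag{2}
$$

A link therefore carries $q+p$ scalars. All agents run the same protocol

$$
x_{c,i}(k+1)=A_cx_{c,i}+B_cv_i+C_c\bar\zeta_i+D_c\hat\zeta_i,\qquad
u_i=F_cx_{c,i},\qquad \xi_i=H_cx_{c,i}. \tag{3}
$$

Collect $\tilde x_i$, $x_{c,i}$ and the last $\bar\kappa$ inputs in a vector $\mathbf x_i$. Then (1)–(3) become

$$
\mathbf x_i(k+1)=\mathbf A_{\kappa_i}\mathbf x_i(k)+\mathbf B\eta_i(k),\qquad
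w_i=\mathbf C\mathbf x_i,\qquad \eta_i=\sum_j\bar d_{ij}w_j, \tag{4}
$$

where $\mathbf A_\kappa,\mathbf B,\mathbf C$ do not depend on the network. The transfer matrix from $\eta_i$ to $w_i$ for delay $\kappa$ is

$$T_\kappa(z)=\mathbf C(zI-\mathbf A_\kappa)^{-1}\mathbf B .$$

**Definition 2.** Protocol (3) is *scale-free for* $\mathcal K$ if (4) is asymptotically stable for every network and all $\kappa_1,\dots,\kappa_N\in\mathcal K$.

**Remark 1.** This is the property established in the proofs of [1]. It implies regulated state synchronization, that is, $\tilde x_i(k)\to0$ for all $i$ and all initial states. Our undecidability result covers both requirements.

**Problem 1.** The **scale-free verification problem** is to decide, given $\mathcal K$ and rational matrices in (1) and (3), whether the protocol is scale-free for $\mathcal K$.

## 3 Protocol Verification

We first derive a criterion for all agent models and protocols. We then turn to links that carry two scalars.

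### 3.1 An exact criterion

**Theorem 1.** *Consider the MAS (1) with protocol (3). The following are equivalent.*

1. *The protocol is scale-free for $\mathcal K$.*
2. *System (4) is asymptotically stable on every ring with delays in $\mathcal K$.*
3. *Every $\mathbf A_\kappa$ with $\kappa\in\mathcal K$ is Schur, and*

$$\hat\rho\{T_\kappa(z):\kappa\in\mathcal K\}\le1\quad\text{for all }|z|=1. \tag{5}$$

The proof uses the following known result.

**Lemma 1** ([13]). *For a finite family of square matrices, $\hat\rho\{M_j\}$ is the supremum of $\rho(M_{j_l}\cdots M_{j_1})^{1/l}$ over all products.*

*Proof of Theorem 1.* Clearly 1 implies 2. Put

$$\Gamma(z)=\operatorname{diag}\{T_{\kappa_i}(z)\}(\bar D\otimes I).$$

If the $\mathbf A_\kappa$ are Schur and $|z|\ge1$, then $z$ is an eigenvalue of (4) exactly when $\det(I-\Gamma(z))=0$. This holds with any matrix in place of $\bar D$.

**Step 1: 3 implies 1.** Since $\bar D$ is nonnegative, block $(i,j)$ of $\Gamma(z)^l$ has norm at most $(\bar D^l)_{ij}$ times the largest norm of a product of $l$ matrices $T_\kappa(z)$. Hence, for $|z|=1$,

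$$\rho(\Gamma(z))\le\rho(\bar D)\,\hat\rho\{T_\kappa(z)\}<1 .$$

Replace $\bar D$ by $\theta\bar D$ with $\theta\in[0,1]$. The closed loop has no eigenvalue on the unit circle for any such $\theta$, and it is stable at $\theta=0$. It is therefore stable at $\theta=1$.

**Step 2: 2 implies 3.** For a ring,

$$\bar D=\frac{2I-e_1e_1^{\mathsf T}+a\Pi}{2+a},$$

where $\Pi$ is the cyclic permutation matrix. This matrix is singular for $N=2$ and $a=\sqrt2$. With both delays equal to $\kappa$, the spectrum of $I\otimes\mathbf A_\kappa+\bar D\otimes\mathbf{BC}$ then contains that of $\mathbf A_\kappa$. So $\mathbf A_\kappa$ is Schur.

Suppose (5) fails at $z_0$. By Lemma 1, some product $\Phi=T_{\kappa_l}\cdots T_{\kappa_1}$ has $\rho(\Phi(z_0))>1$. Since $\Phi(\infty)=0$, there is a point $z_1$ with $|z_1|>1$ at which $\Phi$ has an eigenvalue $\mu_1$ of modulus one.

The function $\det(\mu_1I-\Phi(z))$ is not identically zero. By Hurwitz's theorem, every root of unity $\mu$ close enough to $\mu_1$ is an eigenvalue of $\Phi(z_2)$ for some $z_2$ with $|z_2|>1$.

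Take $l'\ge2$ with $\mu^{l'}=1$, and repeat the delays $\kappa_1,\dots,\kappa_l$ around a ring of $ll'$ agents. Since $\Phi(z_2)^{l'}$ has eigenvalue one, $z_2$ is an eigenvalue of (4) with $\Pi$ in place of $\bar D$. As $a\to\infty$ we have $\bar D\to\Pi$. The ring is thus unstable for large $a$, a contradiction. ∎

**Remark 2.** In Step 2 there are infinitely many choices of $\mu$, and each $z_2$ serves only finitely many of them. The unstable eigenvalue of the ring can therefore be chosen outside any given finite set.

**Corollary 1.** *Suppose that $\mathcal K$ has one element, or that $q+p=1$, or that $p=0$ and $B_c=0$. Then the protocol is scale-free for $\mathcal K$ if and only if it is scale-free for each $\{\kappa\}\subseteq\mathcal K$. Problem 1 is decidable in these cases.*

*Proof.* In each case the $T_\kappa(z)$ commute. In the third case this follows from

$$T_\kappa=(\Lambda-z^\kappa I)^{-1}\Lambda,\qquad \Lambda=C(zI-A)^{-1}BF_c(zI-A_c)^{-1}C_c .$$

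So (5) says that $\rho(T_\kappa(z))\le1$ for each $\kappa$ and all $|z|=1$. Statement 3 is then a first-order sentence over the reals, which is decidable [14]. ∎

**Remark 3.** An eigenvalue $\lambda$ of $A$ is also an eigenvalue of $\mathbf A_\kappa+\mathbf{BC}$. If $|\lambda|=1$ and $\mathbf A_\kappa$ is Schur, then $T_\kappa(\lambda)$ has eigenvalue one. For such agents, every scale-free protocol attains equality in (5) at $z=\lambda$. Asking for a uniform margin in (5) is therefore not an option.

### 3.2 Two scalars per link

The main result is the following.

**Theorem 2.** *There is an integer $\kappa_0$ with the following property. Fix $\bar\kappa\ge\kappa_0$, $\mathcal K=\{0,\dots,\bar\kappa\}$, $m\ge3\bar\kappa+1$, and the agent model*

$$A=C=1,\qquad 0\ne B\in\mathbb Q^{1\times m}. \tag{6}$$

*Then Problem 1 is undecidable for protocols with $p=1$ and a suitable fixed order. It remains undecidable among protocols that are scale-free for every uniform delay in $\mathcal K$. The same holds if only regulated state synchronization is required in Definition 2.*

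For the agent (6), the full-state design of [1] gives a scale-free protocol with $p=1$ for every $\bar\kappa$. So the theorem concerns a class in which finding a good protocol is easy.

The proof rests on four lemmas.

**Lemma 2** ([15]). *There is an integer $\ell$ for which no algorithm decides whether a system $\mathcal S$ of $\ell$ equations of degree at most two, with integer coefficients, has a solution $(n_1,\dots,n_\ell)\in\mathbb N^\ell$.*

This is Matiyasevich's theorem applied to one undecidable recursively enumerable set, with extra unknowns to lower the degree. After enlarging $\ell$, we may assume that one equation is $n_1=1$ and that $n_\ell$ occurs in no equation.

Replace each product $n_in_j$ by a new unknown $n_{ij}$, and let

$$\nu=(n_i,n_{ij})\in\mathbb N^s,\qquad s=\ell+\ell^2 .$$

The equations become $E_1(\nu)=\dots=E_\ell(\nu)=0$ with affine $E_l$. Call $\nu$ a *solution* if these equations hold and $n_{ij}=n_in_j$ for all $i,j$. Note that $\nu=0$ is not a solution.

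The next lemma moves all the nonlinearity into one real variable.

**Lemma 3.** *Let $d=2s+3$ and $g=3s(d+2)$. From $\mathcal S$ one can compute an integer $X_0\ge100$ and pairs $(P_j,Q_j)\neq(0,0)$, $j=0,\dots,s$, of integer polynomials of degree at most $2s$ with the following properties. Put*

$$P(\nu,X)=P_0(X)+\sum_{j=1}^s\nu_jP_j(X),\qquad Q(\nu,X)=Q_0(X)+\sum_{j=1}^s\nu_jQ_j(X).$$

*(a) If $X\ge X_0$, then $|P_j(X)|+|Q_j(X)|\le X^d$ for all $j$.*

*(b) If $X\ge X_0$, $|\nu|\le X^d$ and $\nu\in\mathbb N^s$ is not a solution, then $\max\{|P(\nu,X)|,|Q(\nu,X)|\}\ge X^{-g}$.*

*(c) If $\mathcal S$ is solvable, there are arbitrarily large real $X$ for which some $\nu\in\mathbb N^s$ with $|\nu|\le X^{d-1}$ satisfies $P(\nu,X)=Q(\nu,X)=0$.*

*Proof.* Let $H=\sum_{j=1}^\ell n_jX^{\ell(j-1)}$ and define

$$
\begin{aligned}
P&=X^{s+1}-2-2\sum_{i=1}^\ell n_iX^i,\\
Q&=(X^{s+1}-2)H-2\sum_{i,j=1}^\ell n_{ij}X^{i+\ell(j-1)}+\sum_{l=1}^\ell E_l(\nu)X^{\ell^2+l}.
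\end{aligned}
$$

Both are affine in $\nu$, which defines the pairs $(P_j,Q_j)$. None of these pairs is zero. Let $X_0$ be $(3s+1)!$ plus the sum of the absolute values of all their coefficients. Then (a) holds.

Expanding gives

$$Q-HP=2\sum_{i,j}(n_in_j-n_{ij})X^{i+\ell(j-1)}+\sum_lE_l(\nu)X^{\ell^2+l}.$$

The exponents on the right are distinct and at most $s$. Hence $P$ divides $Q$ exactly when $\nu$ is a solution. Moreover, $P$ is irreducible for every $\nu$, by Eisenstein's criterion at the prime $2$.

In case (b), $P$ and $Q$ are therefore coprime. Form their Sylvester matrix, of size $3s+1$, treating $Q$ as having degree $2s$. Since $P$ is monic, its determinant is a nonzero integer. This integer equals $UP+VQ$, where $U$ and $V$ have degree less than $2s$ and their $3s+1$ coefficients are cofactors of the matrix. The entries of the matrix are at most $X^{d+1}$ in modulus, so

$$|U(X)|+|V(X)|\le(3s+1)!\,X^{3s(d+1)+2s-1}\le X^g .$$

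This proves (b).

For (c), take a solution in which the free unknown $n_\ell$ is large. Since $P(\nu,1)<0$, the polynomial $P$ has a root $X>1$, and this is also a root of $Q=HP$. From $X^{s+1}\ge2\sum_in_i$ we see that $X\to\infty$ as $n_\ell\to\infty$, and that

$$|\nu|=\sum_in_i+\Big(\sum_in_i\Big)^2\le X^{2s+2}. \qquad ∎$$

We now let products of $2\times2$ matrices search for the common root. The entries of $\nu$ will count how often each matrix is used.

**Lemma 4.** *There is an integer $h$, depending only on $\ell$, with the following property. From $\mathcal S$ one can compute a rational $t_0\in(0,1)$ and $2\times2$ matrices $M_0,\dots,M_s$ over $\mathbb Q[t,z,z^{-1}]$, with degrees bounded in terms of $\ell$ and with $M_j=I$ at $t=0$, such that:*

*(a) If $|z|=1$ and $0\le t\le t_0|\operatorname{Im}z|$, then $\rho(M_j)\le1$ for all $j$.*

*(b) If $\mathcal S$ is not solvable, then $\hat\rho\{M_j\}\le1$ for the same $(t,z)$.*

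*(c) If $\mathcal S$ is solvable, there are arbitrarily small $t>0$ such that $\hat\rho\{M_j\}\ge1+t^h$ for all $|z|=1$.*

*Proof.* Set $t_0=1/X_0$ and

$$b=6d+2g+5,\qquad \gamma=t^{2b+2g+4},\qquad \varepsilon=\gamma t^d,\qquad c_j=t^b\big(P_j(1/t)+zQ_j(1/t)\big).$$

Each $c_j$ is a polynomial divisible by $t$. On the unit circle, its conjugate is obtained by replacing $z$ with $z^{-1}$. Define

$$W(c)=\Big(1-\frac{c\bar c}2\Big)\begin{pmatrix}1&-\bar c\\ c&1\end{pmatrix},\qquad S=\begin{pmatrix}1&0\\0&1-t\end{pmatrix},$$

$$M_0=(1+\gamma)W(c_0)S^2,\qquad M_j=(1-\varepsilon)W(c_j)\quad(1\le j\le s). \tag{7}$$

These matrices equal $I$ at $t=0$. From now on let $0<t\le t_0$ and $|z|=1$.

**Step 1: Products of rotations.** We have

$$(1-|c|^2/2)^2(1+|c|^2)=1-\tfrac34|c|^4+\tfrac14|c|^6 .$$

So for $|c|\le1$, the matrix $W(c)$ is an element of $SU(2)$ times a scalar in $[1-|c|^4,1]$.

Let $J=(j_1,\dots,j_l)$ be a possibly empty word over $\{1,\dots,s\}$, and let $\nu$ count its letters, so that $|\nu|=l$. Write

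$$W(c_{j_l})\cdots W(c_{j_1})W(c_0)=\sigma V,\qquad 0<\sigma\le1,\qquad V=\begin{pmatrix}\alpha&-\bar\beta\\ \beta&\bar\alpha\end{pmatrix}\in SU(2),$$

and put

$$Z_J=(1+\gamma)(1-\varepsilon)^l\sigma\,SVS .$$

This matrix equals $S\,M_{j_l}\cdots M_{j_1}M_0\,S^{-1}$.

Suppose $l\le t^{-d}$, and let $\theta=|c_0|+\sum_i|c_{j_i}|$. Lemma 3(a) gives $\theta\le2t^{b-2d}\le 1$, and hence $\theta^3\le8t\gamma$.

Expand the product of the matrices $\left(\begin{smallmatrix}1&-\bar c\\ c&1\end{smallmatrix}\right)$. Its lower left entry contains only terms of odd degree. It therefore differs from $c_0+\sum_ic_{j_i}$ by at most $\sinh\theta-\theta\le\theta^3/5$. To obtain $\beta$, this entry is multiplied by $\prod(1+|c|^2)^{-1/2}$, which lies in $[1-\theta^2/2,1]$. The total error is at most $\theta^3$. Also $1-\sigma\le\theta^4$. Thus

$$\big|\beta-t^b\big(P(\nu,1/t)+zQ(\nu,1/t)\big)\big|\le8t\gamma,\qquad \sigma\ge1-8t\gamma. \tag{8}$$

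**Step 2: Words that are not solutions.** Let $t\le t_0|\operatorname{Im}z|$, and suppose $\nu$ is not a solution. We claim that $\|Z_J\|\le1$.

If $l>t^{-d}$, then $\|Z_J\|\le e^{\gamma-l\varepsilon}\le1$.

Let $l\le t^{-d}$. For real $P,Q$ we have $|P+zQ|\ge|\operatorname{Im}z|\max\{|P|,|Q|\}$. Lemma 3(b) and (8) now give

$$|\beta|\ge t^{b+g+1}-8t\gamma\ge\tfrac12t^{b+g+1}.$$

Take a unit vector $f$ and put $f'=VSf$. From $f'_2=\beta f_1+(1-t)\bar\alpha f_2$ and $|f_1|\ge1-|f_2|$ we get $|\beta|\le|f_2'|+2|f_2|$. Therefore

$$\|SVSf\|^2\le1-t\big(|f_2|^2+|f'_2|^2\big)\le1-t|\beta|^2/5 .$$

It follows that $\|SVS\|\le1-t^{2b+2g+3}/40\le1-\gamma$, which proves the claim.

The empty word gives $\rho(M_0)\le1$, and $M_1,\dots,M_s$ are contractions. This proves (a).

If $\mathcal S$ is not solvable, every $Z_J$ is a contraction. Cut an arbitrary product of the matrices (7) in the middle of each factor $S^2$. The inner pieces are matrices $Z_J$, and the end pieces have norm at most $1+\gamma$. So all products are bounded, which proves (b).

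**Step 3: Solutions.** Take $X\ge X_0$ and $\nu$ from Lemma 3(c). Let $t=1/X$, and let $J$ be any word with letter counts $\nu$. Then $l\le t^{1-d}$, so $(1-\varepsilon)^l\ge1-t\gamma$. By (8), $|\beta|\le8t\gamma$, and hence $|\alpha|\ge1-8t\gamma$.

The Gershgorin discs of $SVS$ have centers $\alpha$ and $(1-t)^2\bar\alpha$, and radii at most $|\beta|$. The centers are at least $t|\alpha|>2|\beta|$ apart, so each disc contains an eigenvalue. Thus $\rho(SVS)\ge1-16t\gamma$. Since $t\le1/100$,

$$\rho(Z_J)\ge(1+\gamma)(1-25t\gamma)\ge1+\gamma/2 .$$

The product $M_{j_l}\cdots M_{j_1}M_0$ has at most $t^{-d}$ factors. Hence

$$\hat\rho\{M_j\}\ge(1+\gamma/2)^{t^d}\ge1+\gamma t^{d+1}.$$

This is (c) with $h=2b+2g+d+5$. ∎

It remains to make the unknown delay select the matrix. This is where the protocol uses its access to the delayed input. Let

$$\Delta(z)=\prod_{j=1}^{\bar\kappa}(1-z^{-j}).$$

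**Lemma 5.** *Consider the agent (6) with $\bar\kappa\ge1$ and $m\ge3\bar\kappa+1$. Let $G_0,\dots,G_{\bar\kappa}$ be $2\times2$ matrices over $\mathbb Q[z,z^{-1}]$ such that $G_0(1)=I$ and $\Delta^3$ divides every $G_\kappa-G_0$. Then one can compute an integer $\tau\ge1$ and a rational protocol (3) with $p=1$ such that*

$$\mathbf A_\kappa\text{ is nilpotent},\qquad T_\kappa(z)=z^{-\tau}G_\kappa(z),\qquad \kappa=0,\dots,\bar\kappa .$$

*Its order depends only on $\bar\kappa$ and on a bound for the degrees of the $G_\kappa$.*

*Proof.* We drop the agent index, use subscripts $1,2$ for vector components, and write $\delta=z^{-\kappa}$. All inputs of an agent have the same delay, so a rational change of input coordinates gives $B=(1,0,\dots,0)$. Call the first input $u^0$. The other inputs do not move the agent.

**Step 1: Powers of the unknown delay.** Let $f$ be a scalar signal available to the protocol. Assign $\bar\kappa$ idle inputs to it by

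$$u^1(k+1)=f(k),\qquad u^{j+1}(k+1)=v^j(k).$$

The protocol then reads $v^j=z^{-j}\delta^jf$ for $j=1,\dots,\bar\kappa$. So it can apply to $f$ any polynomial in $\delta$ of degree at most $\bar\kappa$ with coefficients in $\mathbb Q[z,z^{-1}]$, after multiplying that polynomial by a large enough power of $z^{-1}$. We use three such chains and set any remaining inputs to zero.

**Step 2: Equalizing the delay.** The polynomial

$$\pi(z,\delta)=\delta^{-1}\Big(1-\prod_{j=0}^{\bar\kappa}(1-z^j\delta)\Big)$$

has degree $\bar\kappa$ in $\delta$, and $\delta\pi=1$ for every $\kappa\le\bar\kappa$. Let $\chi$ be an internal signal, defined in Step 4. Using one chain, set $u^0=z^{-\tau_0}\pi\chi$, with $\tau_0$ so large that $u^0(k)$ depends only on earlier samples. Then, whatever the delay,

$$v^0=z^{-\tau_0}\chi. \tag{9}$$

**Step 3: Selecting the matrix.** The protocol knows $\eta_2=\xi-\hat\zeta$. By (2), it also knows

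$$\eta_1(k)-\eta_1(k-1)=v^0(k-1)-\bar\zeta(k)+\bar\zeta(k-1).$$

So $\eta'=(1-z^{-1})\eta$ is available.

Each Lagrange denominator $\prod_{j\ne\kappa}(z^{-\kappa}-z^{-j})$ divides $\Delta^2$ in $\mathbb Q[z,z^{-1}]$. Interpolation therefore gives a matrix polynomial $R(z,\delta)$, of degree at most $\bar\kappa$ in $\delta$ and with coefficients over this ring, such that

$$R(z,z^{-\kappa})=\frac{G_\kappa-G_0}{1-z^{-1}},\qquad \kappa=0,\dots,\bar\kappa .$$

For large $\tau_1$, the other two chains produce

$$\varpi=\Big(\frac{z^{-\tau_1}G_0-I}{1-z^{-1}}+z^{-\tau_1}R(z,\delta)\Big)\eta'.$$

The fraction is a polynomial in $z^{-1}$ because $G_0(1)=I$. By construction,

$$\eta+\varpi=z^{-\tau_1}G_\kappa\eta .$$

**Step 4: Closing the loop.** Use the standard predictor for the known delay $\tau_0$:

$$\chi(k)=\varpi_1(k)-\bar\zeta(k)-\sum_{j=1}^{\tau_0}\chi(k-j),\qquad \xi(k+\tau_0+1)=\eta_2(k)+\varpi_2(k).$$

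By (9),

$$\tilde x(k+\tau_0+1)=\tilde x(k)+\sum_{j=0}^{\tau_0}\chi(k-j)=\eta_1(k)+\varpi_1(k).$$

Hence $T_\kappa=z^{-\tau}G_\kappa$ with $\tau=\tau_0+\tau_1+1$.

Implement these formulas with shift registers that store past samples. Then $u$ and $\xi$ are read from registers, so the protocol has the form (3). The register lengths depend only on $\bar\kappa$ and the degree bound.

From any initial state, the identities above hold after finitely many steps. If $\eta=0$, then $\eta'$, $\varpi$, $\tilde x$ and $\xi$ eventually vanish. So does $v^0$, and by (9) so does $\chi$. The chains and all registers then empty. Hence $\mathbf A_\kappa$ is nilpotent. ∎

*Proof of Theorem 2.* Take $\kappa_0=s$. Given $\mathcal S$, form the matrices of Lemma 4, and put $M_\kappa=I$ for $s<\kappa\le\bar\kappa$. For $z=e^{\mathrm i\omega}$ define

$$t(z)=t_0\prod_{j=1}^{\bar\kappa}\sin^4\frac{j\omega}2,\qquad
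\psi(z)=1-\Big(\sin\frac\omega2\Big)^{4\bar\kappa(h+1)},\qquad
G_\kappa(z)=\psi(z)M_\kappa(t(z),z).$$

Since $\sin^2(j\omega/2)=-z^j(1-z^{-j})^2/4$, these are Laurent polynomials with rational coefficients, and $\Delta^4$ divides $t(z)$. As $M_\kappa-I$ is divisible by $t$, Lemma 5 applies. It gives a protocol, computable from $\mathcal S$, whose order does not depend on $\mathcal S$.

On the unit circle $0\le\psi\le1$, and the factor with $j=2$ gives $0\le t(z)\le t_0|\operatorname{Im}z|$. By Lemma 4(a) and Theorem 1, the protocol is scale-free for every uniform delay.

**Step 1: $\mathcal S$ is not solvable.** By Lemma 4(b), $\hat\rho\{T_\kappa(z)\}\le\psi(z)\le1$ on the unit circle. So the protocol is scale-free for $\mathcal K$.

**Step 2: $\mathcal S$ is solvable.** As $\omega\downarrow0$, the function $t$ takes all small positive values, and $\psi=1-O(t^{h+1})$. By Lemma 4(c), at some small $\omega$,

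$$\hat\rho\{T_0(z),\dots,T_s(z)\}\ge\big(1-O(t^{h+1})\big)(1+t^h)>1 .$$

By Theorem 1, some ring with delays in $\{0,\dots,s\}$ is unstable.

We check that synchronization itself fails. For $\kappa\le s$ we have $(P_\kappa,Q_\kappa)\ne(0,0)$, so $c_\kappa$ is not identically zero on the unit circle. By (7), the $(1,2)$ entry of $T_\kappa$ is a nonzero Laurent polynomial. By Remark 2, we may choose the ring with an eigenvalue $z$, $|z|>1$, at which none of these entries vanishes.

Suppose that all $\tilde x_i$ vanish in a corresponding eigenvector. Then the first components of all $w_i$ and $\eta_i$ vanish. The first row of $w_i=T_{\kappa_i}(z)\eta_i$ now forces $\eta_i=0$ for all $i$. This is impossible, because the $\mathbf A_\kappa$ are nilpotent. So the real or imaginary part of this mode is a trajectory along which some $\tilde x_i$ is unbounded.

Under either requirement, the protocol therefore works on all networks exactly when $\mathcal S$ has no solution. Lemma 2 completes the proof. ∎

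**Remark 4.** The scale-free protocols in this reduction satisfy (5) strictly at every $z\ne1$. They attain equality only at the frequency where Remark 3 makes equality unavoidable.

**Corollary 2.** *Consider the protocols of Theorem 2.*

*(a) No computable function of the protocol bounds the number of agents in its smallest failing network.*

*(b) Every algorithm that accepts only scale-free protocols fails to accept some scale-free protocol, even if it is allowed to run forever on some inputs.*

*Proof.* For fixed $N$, stability for all networks on $N$ nodes and all delays is a first-order sentence over the reals, so it is decidable [14]. A bound as in (a) would therefore decide Problem 1. An algorithm accepting exactly the scale-free protocols would also decide it, when run in parallel with the tests for $N=1,2,\dots$ ∎

In particular, no computable hierarchy of linear matrix inequalities certifies exactly the scale-free protocols.

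**Remark 5.** With $z=\mathrm i$, Lemma 4 shows that it is undecidable whether a finite family of $2\times2$ matrices over $\mathbb Q(\mathrm i)[t]$ has joint spectral radius at most one throughout a given interval of $t$. The parameter is essential to the proof, and we make no claim about constant $2\times2$ matrices. We also leave open whether Theorem 2 holds with $m=1$ or with $\bar\kappa=1$.

## 4 Examples

### 4.1 The full-state protocol of [1]

Here $C=I$, $\xi_i=\chi_i$ and

$$\chi_i(k+1)=A\chi_i+Bv_i+A(\bar\zeta_i-\hat\zeta_i),\qquad u_i=-K\chi_i .$$

With $E=(I\ \ {-I})$, equation (2) gives $Ew_i(k+1)=AE\eta_i(k)$. So $\mathbf A_\kappa$ is Schur exactly when

$$x(k+1)=Ax(k)-BKx(k-\kappa) \tag{10}$$

is asymptotically stable.

The signal $\eta_i$ enters only through $E\eta_i$. Hence $T_\kappa=T'_\kappa E$ with $ET'_\kappa=z^{-1}A$, and

$$T_{\kappa_l}\cdots T_{\kappa_1}=T'_{\kappa_l}(z^{-1}A)^{l-1}E .$$

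The left side of (5) is therefore $\rho(A)$. For any gain $K$, this protocol is scale-free exactly when $\rho(A)\le1$ and (10) is asymptotically stable for each $\kappa\in\mathcal K$.

### 4.2 A protocol that fails only for mixed delays

Take the agent (6) with $\bar\kappa=1$ and $m=4$. For a rational $c\ne0$, apply Lemma 5 to

$$G_0=\begin{pmatrix}1&\phi\\0&1\end{pmatrix},\qquad G_1=\begin{pmatrix}1&0\\ \phi&1\end{pmatrix},\qquad \phi=c(1-z^{-1})^3 .$$

Both matrices have spectral radius one. By Theorem 1, the protocol synchronizes every network in which all delays are $0$, and every network in which all delays are $1$.

For a ring of two agents with delays $0$ and $1$,

$$\det(I-T_1T_0)=z^{-2\tau}\big[(z^\tau-z^{-\tau})^2-\phi^2\big].$$

The bracket equals $-64c^2$ at $z=-1$ and tends to $+\infty$ as $z\to-\infty$. It thus has a root $z<-1$. However small $c$ is, this ring is unstable for all sufficiently large weights.
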